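# Two Epochs Climb the Whole Staircase: What Two-Layer Networks Learn by Reusing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which directions of a Gaussian multi-index target a two-layer network learns when each of $n=\alpha d$ samples is used twice. Dandi et al. (2024) proved that two full-batch steps recover the directions that correlate with a polynomial of the label. These form only the first rung of a staircase, since learned directions can expose further ones. We prove that two epochs of plain stochastic gradient descent weakly recover *every* rung, however many there are. The result covers batch size one, constant hyperparameters, the usual smooth activations and arbitrarily small $\alpha$, and it needs no genericity assumption on the target. We give two converses. For bounded labels and activations, any further direction requires $\Omega(\log d)$ epochs. For sub-exponential labels and $\alpha<1/(16k^2)$, where $k$ is the number of indices, no estimator recovers a further direction. The proof reduces the dynamics to a nilpotent control system.

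## 1 Introduction

One-pass training of a two-layer network is limited by the information and leap exponents of the target (Ben Arous et al., 2021; Abbe et al., 2022, 2023). Dandi et al. (2024) discovered that reusing data lifts this limitation. The first visit to a sample stores its label in the weights, so the gradient at the second visit is nonlinear in the label. Their main theorem says that two full-batch steps recover the directions that correlate with a polynomial of the label. Its converse applies when no direction correlates with any analytic function of the label.

Many targets lie between these two statements. A direction may be invisible from the label alone and become visible once another direction is known. Repeating this observation gives a chain of subspaces, which is part of the *grand staircase* of Troiani et al. (2024). Full-batch gradient descent (GD) climbs at most one rung of this chain per pass, as we prove below. One might therefore expect the number of passes to grow with the height of the chain.

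We show that, with small batches, two passes always suffice. Throughout the second epoch, each sample carries a memory of its label and also meets the directions learned earlier in that epoch. Stochastic gradient descent (SGD) thus reaches the top with the same data, and the same number of per-sample gradients, as two full-batch steps. This includes batch size one, for which Dandi et al. (2024) observed the first rung numerically and left the proof open.

## 2 Setting and main contributions

Let $W^\star\in\mathbb R^{k\times d}$ satisfy $W^\star W^{\star\top}=dI_k$. We observe $n$ independent pairs $(z_\nu,y_\nu)$ with
$$z_\nu\sim\mathcal N(0,I_d),\qquad h_\nu=W^\star z_\nu/\sqrt d,\qquad y_\nu\sim P(\,\cdot\mid h_\nu).$$
The real label may be noisy or deterministic, and we assume that it has moments of all orders. We let $n/d\to\alpha\in(0,\infty)$ with the law of $(y,h)$ fixed.

The student has $p$ neurons, pre-activations $x=Wz/\sqrt d$, and output $f(x)=\sum_j a_j\sigma(x_j+b_j)$. The second layer $a$ and the biases $b$ are fixed. The initial weights $W^{(0)}$ have independent $\mathcal N(0,1)$ entries. The following is assumed throughout.

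**Assumption 2.1.** The derivative $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Moreover, $\sigma''$ is integrable and not identically zero.

This holds for tanh, sigmoid, erf, softplus, GELU and SiLU.

Split the data into $B$ equal consecutive batches and visit them cyclically. Thus $B=1$ is full-batch GD and $B=n$ is batch size one. If $I_\tau$ is the batch at step $\tau$, SGD on the squared loss is
$$W^{(\tau+1)}=\kappa^{1/B}\Big(W^{(\tau)}+\frac{\eta}{\sqrt d}\sum_{\nu\in I_\tau}g\big(y_\nu,W^{(\tau)}z_\nu/\sqrt d\big)z_\nu^\top\Big),\tag{1}$$
where
$$g_j(y,x)=a_j\,(y-f(x))\,\sigma'(x_j+b_j).$$
This is the usual update with constant step size and constant weight decay, parametrized by the shrinkage $\kappa\in(0,1)$ per epoch. We study the overlap matrix $M^{(\tau)}=W^{(\tau)}W^{\star\top}/d$.

We make three **main contributions**.

- Two epochs of (1) recover the whole staircase subspace (Theorem 3.2).
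- For bounded labels and activations, each step climbs at most one rung, and all remaining directions need $\Omega(\log d)$ epochs, at any batch size (Theorem 3.4).
- For small $\alpha$, the remaining directions are inaccessible to every estimator (Theorem 3.5).

**Other related works –** Lee et al. (2024) and Arnaboldi et al. (2024) analyze variants of SGD that repeat a sample immediately. The former treat single-index targets. The latter also describe hierarchical learning in multi-index models, and anticipate that repetition across epochs behaves similarly. Fan and Wang (2026) derive dynamical mean-field equations for small batches drawn independently at each step, and connect the early dynamics to the generative exponent of Damian et al. (2024). Moniri and Hassani (2026) study two steps at linear width.

The hierarchy of subspaces is due to Troiani et al. (2024), who study message passing. Damian et al. (2025) develop it into the generative leap and give a sequential spectral estimator. Montanari and Wang (2026) call the top of the chain considered here the *easy subspace*. They prove that finitely many full-batch steps learn nothing outside it, and for its recovery they refer to Dandi et al. (2024). The theorem in that paper covers the first rung, while its appendix discusses higher rungs without a proof.

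Zhang et al. (2025) and Kovačević et al. (2026) learn symmetric directions using sufficiently many samples and a diverging number of passes. That regime is complementary to ours. Statistical thresholds are known for single-index models and committee machines (Barbier et al., 2019; Mondelli and Montanari, 2019; Aubin et al., 2018). Theorem 3.5 does not seek a sharp threshold, but it is uniform over all targets. To our knowledge, no earlier result recovers the whole staircase by SGD in a number of passes independent of the target.

## 3 Statement of the results

### 3.1 Directions learned in two epochs

For a subspace $V\subseteq\mathbb R^k$, let $h_V$ be the orthogonal projection of $h$ on $V$.

**Definition 3.1.** Set $S_0=\{0\}$ and
$$S_{\tau+1}=S_\tau+\operatorname{span}\big\{\mathbb E[F(y,h_{S_\tau})\,h]:F\text{ a polynomial}\big\}.$$
The chain stabilizes within $k$ steps, and $S^\star=S_k$ is the *staircase subspace*. Define $\bar S_\tau$ and $\bar S^\star$ in the same way, allowing all square-integrable $F$.

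In latent coordinates, $S_1$ is the subspace $P^\star_\perp$ of Dandi et al. (2024, Theorem 3.2). The space $\bar S^\star$ is the easy subspace of Montanari and Wang (2026).

**Theorem 3.2.** *There are a finite set $\mathcal E\subset(0,\infty)$ and an integer $p_0$, depending only on $\sigma$, $\kappa$ and the law of $(y,h)$, with the following property. Let $\alpha\notin\mathcal E$ and $p\ge p_0$. For Lebesgue-almost every $(a,b)\in\mathbb R^{2p}$ there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$, there are constants $c,C,B_0>0$ for which*
$$\|W^{(2B)}\|_F\le C\sqrt d\qquad\text{and}\qquad |M^{(2B)}v|\ge c\,|v|\quad\text{for all }v\in S^\star,$$
*with probability tending to one, along any sequence $B=B(d)$ with $B_0\le B\le n$.*

All constants are independent of $d$. In particular, every batch size $o(n)$ is covered, and $(a,b)$ may be drawn from any density. Since $\mathcal E$ is finite, all sufficiently small $\alpha$ are covered. An exceptional $\alpha$ is avoided by discarding an arbitrarily small fraction of the data.

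### 3.2 Directions that are not learned

The converses concern $\bar S^\star$. For light-tailed labels, including all targets of at most quadratic growth, this is the same subspace.

**Proposition 3.3.** *We have $S^\star\subseteq\bar S^\star$. Equality holds if $\mathbb E e^{\delta|y|}<\infty$ for some $\delta>0$.*

Let $Q_\tau$ be the orthogonal projector onto $\bar S_\tau^\perp$.

**Theorem 3.4.** *Suppose $y$ and $\sigma$ are bounded, and fix any $\alpha,\eta,\kappa,p,a,b$. There are a constant $C$ and events $\Omega_d$ of probability tending to one such that, for all $B$ and $\tau$,*
$$\mathbb E\big[\mathbf 1_{\Omega_d}\|M^{(\tau)}Q_\tau\|\big]\le C^{1+\tau/B}/\sqrt d .$$
*If $\mathbb E[yh]=0$ and $\tau\le B$, the same bound holds for $\|M^{(\tau)}\|$.*

So for any fixed number of epochs, the overlap outside $\bar S^\star$ stays at the order $d^{-1/2}$ of a random guess.

**Theorem 3.5.** *Let $W^\star/\sqrt d$ be a uniformly random orthonormal frame, and let $\alpha<1/(16k^2)$. For every fixed $v\perp\bar S^\star$ and every estimator $\hat w$ with $|\hat w|\le\sqrt d$,*
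$$\mathbb E\big[\big(\langle\hat w,W^{\star\top}v\rangle/d\big)^2\big]\to0 .$$
*The estimator may know the law of $(y,h)$ and use unlimited computation.*

Combining these statements gives an exact description.

**Corollary 3.6.** *Take the parameters of Theorem 3.2.*

1. *Suppose $y$ and $\sigma$ are bounded. A fixed direction $v$ has non-vanishing overlap after two epochs if and only if $v\not\perp S^\star$. Running $o(\log d)$ epochs produces no overlap orthogonal to $S^\star$.*
2. *Suppose $y$ has an exponential moment and $\alpha<1/(16k^2)$. Then two epochs weakly recover every direction that any estimator can weakly recover.*

### 3.3 Comparison between one-pass, full-batch and two-epoch training

The gain over two full-batch steps can be arbitrarily large. Fix $k\ge2$ and let $m_0$ be the median of $|h_1|$. The variables $s_i=\operatorname{sign}h_i$ and $r_i=\operatorname{sign}(|h_i|-m_0)$ are independent uniform signs. With $r_0=1$, set
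$$y=r_k\Big(1+\sum_{i=1}^k2^{-i}r_{i-1}s_i\Big).$$

Then $\bar S_\tau=\operatorname{span}(e_1,\dots,e_\tau)$ for $\tau\le k$, by induction. Indeed, $|y|$ determines every product $r_{i-1}s_i$, so $s_{\tau+1}$ is a function of $(y,h_1,\dots,h_\tau)$. For $j\ge\tau+2$, negate $h_j$ and apply to $h_{j-1}$ a measure-preserving map that flips $r_{j-1}$ and keeps $s_{j-1}$. This fixes $(y,h_1,\dots,h_\tau)$, so $h_j$ has conditional mean zero. Independence of the signs also gives $\mathbb E[yh]=0$. With $\sigma=\tanh$, our results give three different outcomes.

- **One pass**, at any batch size, learns no direction.
- **Full-batch GD** needs at least $k$ passes to learn all directions. The subspace $P^\star_\perp$ is one-dimensional.
- **Two epochs of small-batch SGD** learn all $k$ directions.

The example also shows that a condition $B\ge B_0$ is necessary in Theorem 3.2.

### 3.4 Scope

Like the theorem of Dandi et al. (2024), ours concerns weak recovery and gives no explicit overlap or width. We use biases and independent initial weights, whereas they use paired neurons without biases. Our step size is a sufficiently small constant, and finitely many values of $\alpha$ are excluded. For heavier-tailed labels we prove recovery of $S^\star$, but we do not claim that $S^\star=\bar S^\star$.

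## 4 Main proof ideas

### 4.1 Climbing within an epoch: heuristic argument

At its second visit, a sample has pre-activation roughly
$$\text{noise}+\eta\kappa\,g(y,x_{\rm first})+Mh .$$
The middle term is the *hidden progress* of Dandi et al. (2024). The last term contains the directions learned so far. Expanding $\sigma'$ produces mixed powers of $y$ and $Mh$, which are the test functions of Definition 3.1.

This does not yet prove recovery. The contributions could cancel, or the rows of $M$ could stay on a variety where a needed polynomial vanishes. We must exclude this for every target, with no freedom in the learning-rate schedule.

### 4.2 Characterization of the dynamics

We grade $S^\star$ by the number of samples needed to generate a direction. Set $V_0=\{0\}$ and
$$V_\ell=\operatorname{span}\Big\{\mathbb E\big[y^r\langle v_1,h\rangle\cdots\langle v_i,h\rangle\,h\big]:\ r,i\ge0,\ v_j\in V_{\ell_j},\ \ell_1+\dots+\ell_i\le\ell-1\Big\}.$$
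These spaces increase, lie in $S^\star$, and have a union closed under the operation in Definition 3.1. Hence $V_L=S^\star$ for some $L$. Let $D_\ell=V_\ell\cap V_{\ell-1}^\perp$, with orthogonal projector $\Pi_\ell$. Put
$$q=\dim S^\star,\qquad w=\sum_\ell\ell\dim D_\ell .$$
We assume $q\ge1$, since otherwise there is nothing to recover. Determinants are taken in an orthonormal basis of $S^\star$ adapted to the $D_\ell$.

Let $\xi\sim\mathcal N(0,I_p)$ be independent of $(y,h)$. For $s\in[0,1)$ and $t\in[0,2]$, define the *reduced dynamics*
$$\begin{aligned}
x(s)&=\kappa^s\xi+\mathsf M(s)h,\\
x(1+s)&=\kappa^{1+s}\xi+\mathsf M(1+s)h+\eta\kappa\,g(y,x(s)),\\
\mathsf M(t)&=\alpha\eta\int_0^t\kappa^{t-t'}\,\mathbb E\big[g(y,x(t'))h^\top\big]\,dt'.
\end{aligned}\tag{2}$$
We read (2) as a recursion for formal power series in $\eta$, whose coefficients are polynomials in $\alpha$. Convergence of these series is never needed. We write $[\alpha^\ell]$ for extraction of a coefficient.

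**Proposition 4.1.** *There are $p\times k$ matrices $\mathcal M_{i,\ell}$, real-analytic in $(a,b)$, with the following properties.*

1. *For each $N$ there is $C_N$ such that, for all sufficiently small $\eta$ and all $B\ge B_0(N,\eta)$, with probability tending to one, $\|W^{(2B)}\|_F\le C_N\sqrt d$ and*
$$\Big\|M^{(2B)}-\sum_{1\le\ell\le i\le N}\eta^i\alpha^\ell\mathcal M_{i,\ell}\Big\|\le C_N\eta^{N+1}.$$
2. *The rows of $\mathcal M_{i,\ell}$ lie in $V_\ell$. Modulo $V_{\ell-1}$, they equal the rows of $[\eta^i\alpha^\ell]\mathsf M(2)$.*

Thus (2) gives each component of the overlap exactly, at the first order in $\alpha$ at which that component can appear.

**Proposition 4.2.** *Let $\mu_j(t)$ be row $j$ of $\mathsf M(t)$, and put $\operatorname{gr}\mu_j=\sum_\ell\Pi_\ell[\alpha^\ell]\mu_j(2)$. For some $p\ge q$ and some $(a,b)$, the formal series $\det(\operatorname{gr}\mu_1,\dots,\operatorname{gr}\mu_q)$ is not zero.*

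To prove this, we let spare neurons shift the label by an arbitrary function of time. The shift acts as a control, and Lie brackets of the controlled vector fields generate $S^\star$. The control is only a device for showing that an analytic function of $(a,b)$ is not identically zero. The algorithm does not use it.

**Origin of the tools –** Generating label powers by Taylor expansion and concluding by analyticity comes from Dandi et al. (2024); see also Lee et al. (2024). Arnaboldi et al. (2024) use generic biases, and Abbe et al. (2022) reduce learnability to a non-vanishing determinant. Our diagram count is the moment method, as in Bayati et al. (2015). Iterated-integral expansions and nilpotent approximations are classical in control (Fliess, 1981; Hermes, 1991), and Cuchiero et al. (2020) apply Lie brackets to network expressivity. Theorem 3.5 combines a second moment restricted to small overlaps (cf. Bandeira et al., 2022) with the Hermite expansion of Damian et al. (2024).

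## 5 Conclusions

A second pass over the data gives small-batch SGD access to the entire staircase subspace. For bounded labels and activations, no further constant number of passes adds a direction. For light-tailed labels and small $\alpha$, neither does any other method. It remains open to remove the exceptional values of $\alpha$, to treat large steps, ReLU and reshuffling, and to quantify the width.

## A Mathematical Proofs

### A.1 Notations and a norm bound

Constants never depend on $d$ or $B$. By Cauchy's estimates, every derivative of $\sigma$ of positive order is bounded on a strip.

A *visit* $\omega$ is a sample together with a step $\tau_\omega$ at which it is used. We write $z_\omega,y_\omega,h_\omega$ for its data, $x_\omega$ for its pre-activation, and $t_\omega=\tau_\omega/B$. For arrays indexed by visits, $\|x\|_n^2=n^{-1}\sum_\omega|x_\omega|^2$. Define
$$K_{\omega\omega'}=\kappa^{t_\omega-t_{\omega'}}\mathbf 1\{t_{\omega'}<t_\omega\}\,\langle z_\omega,z_{\omega'}\rangle/d,\qquad g(x)_\omega=g(y_\omega,x_\omega).$$
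Unrolling (1) gives
$$x_\omega=\kappa^{t_\omega}W^{(0)}z_\omega/\sqrt d+\eta\,(Kg(x))_\omega,\tag{3}$$
$$M^{(\tau)}=\kappa^{\tau/B}M^{(0)}+\frac\eta d\sum_{\tau_\omega<\tau}\kappa^{\tau/B-t_\omega}g(x)_\omega h_\omega^\top.\tag{4}$$
Let $G=(\langle z_\nu,z_{\nu'}\rangle/d)_{\nu,\nu'}$ be the Gram matrix. A *window* is a set of consecutive steps within one epoch.

**Lemma A.1.** *On an event $\Omega_d$ of probability tending to one, the following hold for all $B$.*

1. *The matrix $G$, and every block of $K$ between two disjoint windows, has norm at most $C$.*
2. *The diagonal block of $K$ on a window with at most $\delta d$ samples has norm at most $C\sqrt\delta+C(\log d)^{3/2}/\sqrt d$.*

*In particular, $\|K\|\le C$ on two epochs.*

*Proof.* With probability at least $1-2e^{-u^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt d$ (Davidson and Szarek, 2001). By a union bound, with probability tending to one,
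$$\|G_{II}-\mathrm{Id}\|\le C\sqrt{(|I|+\log d)/d}\quad\text{for all intervals }I\subseteq[n].$$
Call this event $\Omega_d$. Each block of $K$ is a masked submatrix of $G$, multiplied on both sides by diagonal matrices whose norms have product at most $1/\kappa$. Between disjoint windows the mask is constant, which proves the first claim.

Within a window, bisect the batches recursively. The mask is the disjoint union of the rectangles "second half × first half". At depth $i$, these rectangles have disjoint rows and disjoint columns. Each is a submatrix of $G_{II}-\mathrm{Id}$ with $|I|\le2^{1-i}\delta d$. Summing the norms over the $O(\log d)$ depths proves the second claim. ∎

### A.2 Tree sums

Here and in A.3 we consider two epochs. Apply Gram–Schmidt to the rows of $W^\star$ and then of $W^{(0)}$, and complete the result to an orthonormal basis. In this basis, $z_\nu$ has $k+p$ *low* coordinates $(h_\nu,\xi_\nu)$, and we call the others *bulk* coordinates. The vector $\xi_\nu$ and the bulk coordinates are independent standard Gaussians, independent of $(y_\nu,h_\nu)$. The matrix $W^{(0)}/\sqrt d$ is supported on the low coordinates, where it converges in probability to $(0,I_p)$.

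A *tree sum* is a random variable
$$\Sigma=\frac1d\sum_{(\omega_i)_{i\in T}}\ \prod_{i\in T}\phi_i(t_{\omega_i},y_{\omega_i},h_{\omega_i},\xi_{\omega_i})\prod_{i\to i'}K_{\omega_i\omega_{i'}}.$$
Here $T$ is a fixed rooted tree with edges $i\to i'$ from parent to child, and the $\phi_i$ are continuous with polynomial growth.

Expand each inner product in coordinates. The *diagram* of a resulting term records:

- the epoch of each vertex, and which vertices carry the same sample;
- for each edge, its low coordinate, or the fact that its coordinate is bulk;
- which bulk edges carry the same coordinate.

There are finitely many diagrams. A *link* is either one low edge or a maximal class of bulk edges with the same coordinate. A diagram is *leading* if the incidence graph of samples and links is a tree, every low link touches two samples, and every bulk variable that occurs does so exactly twice.

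Consider a leading diagram with $\ell$ samples. Give sample $\nu$ the visit times $s_\nu$ and $1+s_\nu$. Let $\Psi(s_1,\dots,s_\ell)$ be the expectation of the product of the $\phi_i$, the low variables on the edges, and the factors $\kappa^{t-t'}\mathbf 1\{t'<t\}$. The *value* of the diagram is $\alpha^\ell\int_{[0,1]^\ell}\Psi$.

**Lemma A.2.** *Uniformly in $B$, we have $\operatorname{Var}\Sigma\to0$ and $\mathbb E\Sigma=\mathcal I_B+o(1)$. The numbers $\mathcal I_B$ are bounded and converge, as $B\to\infty$, to the sum of the values of the leading diagrams.*

*Proof.* Take a diagram with $\ell$ samples. Suppose link $c$ has $e_c$ edges and touches $n_c$ samples. A term has mean zero unless each of its bulk variables occurs at least twice, and this forces $n_c\le e_c$ for bulk links.

After summation over its coordinate, a bulk link has weight at most $d^{1-e_c}\le d^{1-n_c}$. A low link has weight $d^{-1}\le d^{1-n_c}$. The incidence graph is connected, so $\sum_c(n_c-1)\ge\ell-1$, with equality exactly for a tree. All expectations are bounded, so the diagram contributes
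$$O\big(d^{-1}n^\ell d^{1-\ell}\big)=O(1).$$
If any of these inequalities is strict, it contributes $O(1/d)$. Equality throughout means that the diagram is leading.

For a leading diagram, the bulk variables contribute $1$. Up to $o(1)$, the sum over samples is $\alpha^\ell$ times a Riemann sum of $\Psi$ with mesh $1/B$. The function $\Psi$ is bounded and is continuous off the diagonals, so these Riemann sums converge.

For $\mathbb E\Sigma^2$, use two copies of $T$ and the prefactor $d^{-2}$. If the copies share a sample or a bulk coordinate, the incidence graph is connected, and the same count gives $O(1/d)$. Otherwise the expectation factorizes, and these terms sum to $(\mathbb E\Sigma)^2+O(1/d)$. ∎

### A.3 Proof of Proposition 4.1

**Coefficients.** Set $x^{[0]}_\omega=\kappa^{t_\omega}\xi_\omega$ and $x^{[i+1]}=Kg^{[i]}$, where $g^{[i]}$ is the coefficient of $\eta^i$ in the Taylor expansion of $g(\sum_j\eta^jx^{[j]})$. Set
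$$M^{[i+1]}=\frac1d\sum_\omega\kappa^{2-t_\omega}g^{[i]}_\omega h_\omega^\top .$$
Unfolding the recursion writes each entry of $M^{[i]}$ as a finite combination of tree sums with $i$ vertices. A vertex with $j$ children carries an entry of $\nabla_x^jg(y,\kappa^t\xi)/j!$. The root carries in addition an entry of $\kappa^{2-t}h$.

Let $\alpha^\ell\mathcal M_{i,\ell}$ be the total value of the leading diagrams with $\ell$ samples. It is polynomial in $a$. By Assumption 2.1 and dominated convergence, it is analytic in $b$.

**Remainder.** In this step, constants do not depend on $\eta\in(0,1]$. Put
$$\hat x=\sum_{i\le N}\eta^ix^{[i]},\qquad A_\omega=1+|y_\omega|+\sum_{i\le N}|x^{[i]}_\omega|.$$
Each average $d^{-1}\sum_\omega|x^{[i]}_\omega|^{2r}$ is a combination of tree sums, obtained by joining $2r$ trees at a common root. By Lemma A.2, every fixed empirical moment of $A$ is bounded by a constant with probability tending to one. We work on this event and on $\Omega_d$.

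Taylor's theorem in $\eta$ gives
$$\Big|g(\hat x)_\omega-\sum_{i<N}\eta^ig^{[i]}_\omega\Big|\le C\eta^NA_\omega^{N+1}.\tag{5}$$
Hence $\|\hat x-x^{[0]}-\eta Kg(\hat x)\|_n\le C\eta^{N+1}$.

The function $f$ is Lipschitz, and $\sigma'$ is bounded and Lipschitz. Splitting according to whether $A_\omega\le\eta^{-1/2}$, we get
$$\begin{aligned}|g(x)_\omega-g(\hat x)_\omega|&\le C|x_\omega-\hat x_\omega|+CA_\omega\min(1,|x_\omega-\hat x_\omega|)\\&\le C\eta^{-1/2}|x_\omega-\hat x_\omega|+C\eta^NA_\omega^{2N+1}.\end{aligned}\tag{6}$$
The first term of (3) differs from $x^{[0]}$ by $o_P(1)$ in the norm $\|\cdot\|_n$. Therefore
$$\|x-\hat x\|_n\le C\eta^{1/2}\|x-\hat x\|_n+C\eta^{N+1}+o_P(1).$$
For small $\eta$, the first term on the right can be absorbed. Then (5) and (6) give
$$\Big\|g(x)-\sum_{i<N}\eta^ig^{[i]}\Big\|_n\le C\eta^N+o_P(1).$$
By (4) and Cauchy–Schwarz, $\|M^{(2B)}-\sum_{i\le N}\eta^iM^{[i]}\|\le C\eta^{N+1}+o_P(1)$. For $B\ge B_0(N,\eta)$, Lemma A.2 lets us replace $M^{[i]}$ by $\sum_\ell\alpha^\ell\mathcal M_{i,\ell}$ within the same error. Finally, unrolling (1) gives
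$$\|W^{(2B)}-\kappa^2W^{(0)}\|_F\le C\eta\|G\|^{1/2}\sqrt n\,\|g(x)\|_n\le C\sqrt d .$$
This proves part 1.

**Grading.** Consider a leading diagram with $\ell$ samples, and sum each $h$-edge over its $k$ possible coordinates. Such an edge then carries $\langle h_\nu,h_{\nu'}\rangle$, and these edges form a forest on the samples. The remaining factors, apart from the root's $h$, are polynomials in the labels with coefficients that depend only on the times and the $\xi$'s.

Take the expectation in $(y,h)$, one monomial at a time. Components of the forest that miss the root give scalars. If the root component has $\ell'$ samples, integrating from its leaves gives a vector in $V_{\ell'}$, by the definition of these spaces. So the rows of the diagram's value lie in $V_\ell$. They lie in $V_{\ell-1}$ unless the $h$-edges form a spanning tree.

Suppose they do form a spanning tree. Every other link then touches one sample, so it is a single bulk edge from the second visit of a sample to its first visit. Its weight is $\kappa$. Thus each child of a vertex is of one of two kinds:

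- the first visit of the same sample, with weight $\kappa$;
- a visit to a new independent sample at an earlier time $t'$, with weight $\alpha\kappa^{t-t'}\langle h,h'\rangle\,dt'$.

Conversely, every such assignment gives a leading diagram. These are exactly the terms obtained by unfolding (2), which proves part 2. ∎

### A.4 Proof of Proposition 4.2

Suppose, for a contradiction, that
$$\det(\operatorname{gr}\mu_1,\dots,\operatorname{gr}\mu_q)=0\quad\text{in }\mathbb R[[\eta]]\tag{7}$$
for every $p\ge q$ and every $(a,b)$. Below, $\zeta$ denotes a scalar standard Gaussian independent of $(y,h)$.

**Step 1: spare neurons provide a control.** We claim that (7) also holds for (2) with $q$ neurons when $g$ is replaced at time $t$ by
$$g_j=a_j\,(y+c(t))\,\sigma'(x_j+b_j),\tag{8}$$
for any bounded piecewise continuous function $c$ on $[0,2]$.

Fix finitely many pairs $(\gamma_i,\beta_i)$. For each pair, add $J$ neurons with second-layer weight $-\gamma_i/J$ and bias $\beta_i$. Let $J\to\infty$. The following estimates hold coefficientwise, in every $L^r$, and uniformly in $t$.

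At order $\eta^0$, the added neurons contribute $-c(t)+O(J^{-1/2})$ to $f$, where
$$c(t)=\sum_i\gamma_i\,\mathbb E\,\sigma(\beta_i+\kappa^t\zeta).\tag{9}$$
Their gradients carry a factor $1/J$. By induction on the order, every positive-order coefficient of their pre-activations is $O(1/J)$. Hence so is their total contribution to each positive-order coefficient of $f$. The same induction shows that the first $q$ neurons converge to the solution of (2) with residual $y+c(t)-f_q(x)$, where $f_q$ is their own output. The identity (7) passes to this limit.

Next replace $a_j$ by $\delta a_j$ for $j\le q$, and divide the coefficient of $\eta^N$ in (7) by $\delta^N$. This gives (7) for the gradients $a_j(y+c-\delta f_q)\sigma'(x_j+b_j)$. Each coefficient is polynomial in $\delta$, so we may set $\delta=0$. We obtain (8) for controls of the form (9).

These controls are dense in $C[0,2]$. Indeed, suppose a signed measure $\pi$ annihilates them. Differentiating twice in $\beta$ and taking Fourier transforms gives
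$$\widehat{\sigma''}(\theta)\int e^{-\kappa^{2t}\theta^2/2}\,\pi(dt)=0 .$$
The first factor is continuous and nonzero on an interval. The second factor is entire, so it vanishes identically. Thus $\pi$ annihilates all polynomials in $\kappa^{2t}$, and $\pi=0$.

The coefficients in (7) are integrals of bounded kernels times products of values of $c$. They are therefore continuous under bounded almost-everywhere convergence of $c$, which proves the claim.

From now on, choose distinct $b_1,\dots,b_q$ with $\sigma'(b_j)\ne0$, and set $a_j=1/(\kappa\sigma'(b_j))$.

**Step 2: a nilpotent system.** Write $u(s)=c(1+s)$. We may take $c$ and $u$ to be arbitrary continuous functions on $[0,1]$.

In the expansion of $[\alpha^\ell]\mu_j$, each of the $\ell$ samples has at most one second-visit vertex. So this coefficient has degree at most $\ell$ in $u$. In its terms of degree exactly $\ell$, every sample enters through its second visit, with $u$ in place of $y+u$, and first-visit vertices have no children. These terms are generated by
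$$\begin{aligned}\mu_j(1+s)=\alpha\eta a_j\int_0^s\kappa^{s-s'}u(s')\,\mathbb E\Big[\sigma'\Big(&b_j+\kappa^{1+s'}\zeta+\langle\mu_j(1+s'),h\rangle\\&+\eta\kappa a_j(y+c(s'))\sigma'(b_j+\kappa^{s'}\zeta)\Big)h\Big]ds'.\end{aligned}\tag{10}$$
For the solution of (10), put
$$v_j(s)=\kappa^{-s}\sum_\ell\eta^{-\ell}\,\Pi_\ell[\alpha^\ell]\mu_j(1+s).$$
The part of (7) of degree $w$ in $u$ says that
$$\det(v_1(1),\dots,v_q(1))=0.\tag{11}$$

For $r,i\ge0$, define a homogeneous polynomial vector field of degree $i$ on $S^\star$ by
$$X_{r,i}(v)=\sum_{\ell_1,\dots,\ell_i\ge1}\Pi_{1+\ell_1+\dots+\ell_i}\,\mathbb E\big[y^r\langle\Pi_{\ell_1}v,h\rangle\cdots\langle\Pi_{\ell_i}v,h\rangle\,h\big].$$
It vanishes for $i\ge L$. Let $X^j_{r,i}$ be this field acting on the $j$-th factor of $(S^\star)^q$. For $\rho>0$, set
$$\Gamma_{j,i,r}(\rho)=a_j\,\rho^{i-1}\,\mathbb E\big[(\kappa a_j\sigma'(b_j+\rho\zeta))^r\,\sigma^{(r+i+1)}(b_j+\kappa\rho\zeta)\big].$$

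Expand (10) and apply $\Pi_\ell[\alpha^\ell]$. By induction, $[\alpha^{\ell'}]\mu_j\in V_{\ell'}$. Replacing such a factor by its projection on $D_{\ell'}$ changes the expectation by an element of $V_{\ell-1}$, which $\Pi_\ell$ removes. Hence $v=(v_1,\dots,v_q)$ solves
$$\dot v=u(s)\,Y(s,c(s))(v),\qquad v(0)=0,$$
where
$$Y(s,c)=\sum_{m\ge0}\frac{(\eta c)^m}{m!}Y_m(s),\qquad Y_m(s)=\sum_{j,i,r}\frac{\eta^r}{r!\,i!}\,\Gamma_{j,i,r+m}(\kappa^s)\,X^j_{r,i}.\tag{12}$$

**Step 3: iterated integrals.** Regard vector fields as derivations on polynomials, and give the coordinates in $D_\ell$ weight $\ell$. The determinant is homogeneous of weight $w$, and every $X^j_{r,i}$ lowers the weight by exactly one.

For any polynomial $\varphi$ we have $\frac{d}{ds}\varphi(v(s))=u(s)\,(Y(s,c(s))\varphi)(v(s))$. Applying this $w$ times gives
$$\det v(1)=\int_{0<s_1<\dots<s_w<1}u(s_1)\cdots u(s_w)\;Y(s_1,c(s_1))\cdots Y(s_w,c(s_w))\det\;ds.$$
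By (11), this vanishes for all $u$ and $c$. Polarize in $u$, using bump functions with disjoint supports. The kernel is continuous coefficientwise, so it vanishes at every $s_1<\dots<s_w$. The values $c(s_1),\dots,c(s_w)$ are arbitrary, and extracting their powers gives
$$Y_{m_1}(s_1)\cdots Y_{m_w}(s_w)\det=0\tag{13}$$
for all $0<s_1<\dots<s_w<1$ and all $m_1,\dots,m_w\ge0$.

**Step 4: separating the fields.** We claim that, for any open interval $I\subseteq(0,1)$, the functions
$$(s,m)\mapsto\Gamma_{j,i,r+m}(\kappa^s),\qquad(s,m)\in I\times\mathbb Z_{\ge0},$$
indexed by $(j,i,r)$, are linearly independent.

Suppose a nontrivial finite combination with coefficients $C_{j,i,r}$ vanishes. For bounded $\Phi$, the function $\rho\mapsto\mathbb E\Phi(\rho\zeta)$ is analytic on $(0,\infty)$, as one sees by moving $\rho$ into the Gaussian density. So the relation holds for all $\rho>0$.

Let $i_0$ be the least $i$ with a nonzero coefficient. Divide by $\rho^{i_0-1}$ and let $\rho\to0$. Since $\kappa a_j\sigma'(b_j)=1$, we get
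$$\sum_{j,r}C_{j,i_0,r}\,a_j\,\sigma^{(r+i_0+1+m)}(b_j)=0\quad\text{for all }m\ge0.$$
By analyticity, $\sum_{j,r}C_{j,i_0,r}a_j\sigma^{(r+i_0+1)}(b_j+\cdot)$ vanishes identically. Differentiate once and take the Fourier transform:
$$\widehat{\sigma''}(\theta)\sum_{j,r}C_{j,i_0,r}\,a_j(\mathrm i\theta)^{r+i_0}e^{\mathrm ib_j\theta}=0.$$
The exponential polynomial vanishes on an interval, and the $b_j$ are distinct. So all $C_{j,i_0,r}$ are zero, contrary to the choice of $i_0$. This proves the claim.

Now fix $(j_0,i_0,r_0)$ with $i_0<L$. Apply the claim to the finitely many indices with $i<L$ and $r\le r_0$. Their evaluation vectors span the whole coefficient space. By (12), some finite real combination of the $Y_m(s)$ with $s\in I$ therefore equals
$$\eta^{r_0}X^{j_0}_{r_0,i_0}+O(\eta^{r_0+1}).$$
Make such a choice on each of $w$ disjoint ordered intervals, substitute in (13), and take the lowest power of $\eta$. It follows that every product of $w$ fields $X^j_{r,i}$ annihilates $\det$. A product of any other length maps $\det$ to a polynomial that vanishes at $0$, by the weights. Therefore
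$$(\mathcal D\det)(0)=0\quad\text{for every }\mathcal D\text{ in the algebra generated by the }X^j_{r,i}.\tag{14}$$

**Step 5: brackets generate $S^\star$.** Let $\partial^j_e$ be the derivative in direction $e$ in the $j$-th factor. We show by induction on $\ell$ that $\partial^j_e$ lies in this algebra for every $e\in D_\ell$.

The space $D_\ell$ is spanned by the vectors
$$e=\Pi_\ell\,\mathbb E\big[y^r\langle e_1,h\rangle\cdots\langle e_i,h\rangle h\big],\qquad e_m\in D_{\ell_m},\quad\ell_1+\dots+\ell_i=\ell-1.$$
For such a vector,
$$[\partial^j_{e_1},[\cdots[\partial^j_{e_i},X^j_{r,i}]\cdots]]=i!\,\partial^j_e .$$
This gives the induction step, and the case $i=0$ starts the induction.

If $\epsilon_1,\dots,\epsilon_q$ is our basis of $S^\star$, the operator $\mathcal D=\partial^1_{\epsilon_1}\cdots\partial^q_{\epsilon_q}$ therefore lies in the algebra. But $\mathcal D\det=1$, which contradicts (14). ∎

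### A.5 Proof of Theorem 3.2

Let $\sum_N\eta^N\Delta_N(\alpha,a,b)$ be the formal determinant of the first $q$ rows of $\sum\eta^i\alpha^\ell\mathcal M_{i,\ell}$, restricted to $S^\star$. Each $\Delta_N$ is polynomial in $\alpha$ and analytic in $(a,b)$.

By Proposition 4.1(2), a column indexed by a basis vector of $D_\ell$ is divisible by $\alpha^\ell$, and its coefficient of $\alpha^\ell$ is that of the reduced dynamics. Hence
$$[\alpha^w]\sum_N\eta^N\Delta_N=\det(\operatorname{gr}\mu_1,\dots,\operatorname{gr}\mu_q).$$
By Proposition 4.2, there are $p_0$, $(a^0,b^0)$ and $N_0$ such that $\Delta_{N_0}(\cdot,a^0,b^0)$ is a nonzero polynomial. Let $\mathcal E$ be its set of positive roots.

Fix $\alpha\notin\mathcal E$ and $p\ge p_0$. Neurons with $a_j=0$ do not affect the others. So $\Delta_{N_0}(\alpha,\cdot,\cdot)$ is a nonzero analytic function on $\mathbb R^{2p}$, and it is nonzero almost everywhere. Fix a point where it is nonzero, and let $N$ be minimal with $\Delta_N\ne0$ at that point.

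Let $M'$ be the $q\times q$ matrix formed by the first $q$ rows of $M^{(2B)}$, restricted to $S^\star$. By Proposition 4.1(1), for small $\eta$ and $B\ge B_0$, with probability tending to one,
$$\|M'\|\le1,\qquad|\det M'|\ge|\Delta_N|\eta^N-C\eta^{N+1}\ge\tfrac12|\Delta_N|\eta^N.$$
The least singular value of $M'$ is then at least $\frac12|\Delta_N|\eta^N$. The bound on $W^{(2B)}$ is part of Proposition 4.1. ∎

### A.6 Proof of Proposition 3.3

Polynomials are square-integrable, so $S_\tau\subseteq\bar S_\tau$ by induction. For the converse, take $v\perp S^\star$ and consider
$$(\theta,u)\mapsto\mathbb E\big[e^{\mathrm i(\theta y+\langle u,h\rangle)}\langle v,h\rangle\big],\qquad(\theta,u)\in\mathbb R\times S^\star.$$
The exponential moment makes this function real-analytic. All its derivatives at $0$ vanish by the definition of $S^\star$, so it is zero. Uniqueness of Fourier transforms gives $\mathbb E[\langle v,h\rangle\mid y,h_{S^\star}]=0$. By induction, $\bar S_\tau\subseteq S^\star$ for all $\tau$. ∎

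### A.7 Proof of Theorem 3.4

Here $g$ is bounded and uniformly Lipschitz in $x$. Let $E=1+\lfloor\tau/B\rfloor$, and consider the visits before step $\tau$.

**A comparison process.** Let $\tilde z^{(m)}=z-W^{\star\top}Q_mh/\sqrt d$ be the input with its latent component outside $\bar S_m$ removed. Start from $\tilde W^{(0)}=W^{(0)}-M^{(0)}W^\star$. At step $m$, run (1) with the last factor $z_\nu^\top$ replaced by $\tilde z_\nu^{(m+1)\top}$. Write $\tilde x$ for the resulting pre-activations.

By induction, $\tilde W^{(m)}W^{\star\top}Q_m=0$, and the pre-activations at step $m$ are measurable with respect to
$$\mathcal F_m=\sigma\big(W^{(0)},(y_\nu,\tilde z_\nu^{(m)})_{\nu\le n}\big).$$
The array $\tilde x$ satisfies (3) with the additional term $-r_\omega$, where $r_\omega=R^{(\tau_\omega)}h_\omega$ and
$$R^{(m)}=\kappa^{m/B}M^{(0)}+\frac\eta d\sum_{\tau_\omega<m}\kappa^{m/B-t_\omega}g(\tilde x)_\omega\,(Q_{\tau_\omega+1}h_\omega)^\top.\tag{15}$$

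Given $\mathcal F_m$, the vectors $Q_{m+1}h_\nu$ are independent, and they are centered by the definition of $\bar S_{m+1}$. Both $\mathcal F_m$ and $Q_m$ are constant for $m\ge k$. Split the sum in (15) into one group for each of the first $k$ steps, and one group for the remaining steps of each epoch. Each group has at most $n$ conditionally independent centered terms with bounded fourth moments, so its $L^4$ norm is $O(\sqrt n)$. Thus, for $m\le\tau$,
$$\|R^{(m)}\|_{L^4}\le CE/\sqrt d,\qquad\text{and hence}\qquad\mathbb E\|r\|_n^2\le CE^3/d.\tag{16}$$

**Stability.** Choose a small constant $\delta$. Divide each epoch into $O(1)$ windows, each of which is a single batch or has at most $\delta d$ samples. The diagonal block of $K$ on a single batch is zero. So by Lemma A.1, on $\Omega_d$ and for large $d$, every diagonal block has norm at most $1/(2\eta\operatorname{Lip}g)$. (For the finitely many remaining $d$, take $\Omega_d$ empty.)

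Let $\varepsilon_i$ be the norm $\|x-\tilde x\|_n$ restricted to window $i$. Subtracting the two versions of (3) gives
$$\varepsilon_i\le\tfrac12\varepsilon_i+C\sum_{j<i}\varepsilon_j+\|r\|_n.$$
There are $O(E)$ windows, so $\|x-\tilde x\|_n\le C^E\|r\|_n$.

Since $Q_{m+1}Q_\tau=Q_\tau$ for $m<\tau$, equations (4) and (15) give
$$M^{(\tau)}Q_\tau=R^{(\tau)}Q_\tau+\frac\eta d\sum_{\tau_\omega<\tau}\kappa^{\tau/B-t_\omega}\big(g(x)-g(\tilde x)\big)_\omega h_\omega^\top Q_\tau.$$
Cauchy–Schwarz and (16) prove the first claim.

**One pass.** If $\mathbb E[yh]=0$ and $\tau\le B$, repeat the argument with every $Q_m$ replaced by the identity. Then $\tilde x_\omega$ depends only on $W^{(0)}$, earlier samples, and the non-latent part of $z_\omega$. Since $g$ is affine in $y$, the terms of (15) are martingale differences. Burkholder's inequality gives (16), and the rest is unchanged. ∎

### A.8 Proof of Theorem 3.5

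**Reduction.** Let $r=k-\dim\bar S^\star\ge1$ and $d'=d-\dim\bar S^\star$. Reveal to the estimator the part of the frame that corresponds to $\bar S^\star$. The unknown part is a uniform frame $U\in\mathbb R^{d'\times r}$ in the orthogonal complement.

The data $\mathcal D$ now consist of inputs $z_\nu\in\mathbb R^{d'}$ and enlarged labels $\bar y_\nu=(y_\nu,(h_\nu)_{\bar S^\star})$. Renaming $U^\top z$ as $h$, we have $\mathbb E[h\mid\bar y]=0$.

Let $U'$ be a posterior sample, conditionally independent of $U$, and put $R=U^\top U'$. For any estimator $\hat u$ of norm at most one,
$$\big(\mathbb E|U^\top\hat u|^2\big)^2\le\mathbb E\big\|\mathbb E[UU^\top\mid\mathcal D]\big\|_F^2=\mathbb E\|R\|_F^2.$$
At fixed $d$, martingale convergence shows that the middle term is the limit of the same quantity for increasingly fine finite quantizations of $\bar y$. Quantization preserves $\mathbb E[h\mid\bar y]=0$. Since $\|R\|\le1$, it suffices to prove $\|R\|\to0$ in probability, uniformly over finite-valued labels with this property.

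**Large overlaps.** Let $P$ project on the span of the inputs. Then $U^\top PU\to\alpha I_r$ in probability. The same holds for $U'$, because $(P,U')$ and $(P,U)$ have the same law. The posterior is invariant under rotations of $\ker P$, so
$$\mathbb E\|U^\top(I-P)U'\|_F^2\le r^2/(d'-n).$$
Hence $\|R\|\le\alpha+o_P(1)$, uniformly in the label distribution. In particular, $\|R\|\le1/(2r)$ with probability tending to one.

**Small overlaps.** Let $\mathbb Q$ be the law under which labels and inputs are independent, with their true marginals. Put
$$\lambda(\bar y,h)=\frac{\mathbb P(\bar y\mid h)}{\mathbb P(\bar y)},\qquad\Lambda_U=\prod_\nu\lambda(\bar y_\nu,U^\top z_\nu),\qquad\Lambda=\mathbb E_U\Lambda_U.$$
Under the true law, $\mathbb P(\Lambda\le1/d)\le1/d$. The triple $(U,U',\mathcal D)$ has density $\Lambda_U\Lambda_{U'}/\Lambda$ with respect to two independent uniform frames and $\mathbb Q$. Writing $\mathbb E_0,\mathbb P_0$ for independent frames, we obtain
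$$\mathbb P\big(\epsilon\le\|R\|\le\tfrac1{2r}\big)\le\frac1d+d\,\mathbb E_0\Big[\mathbf 1\{\epsilon\le\|R\|\le\tfrac1{2r}\}\,\chi(R)^n\Big],\tag{17}$$
where $\chi(R)=\mathbb E_{\mathbb Q}[\lambda(\bar y,U^\top z)\lambda(\bar y,U'^\top z)]$.

The coefficient of $\lambda(\bar y,\cdot)$ on an orthonormal Hermite polynomial $H_\beta$ is $\mathbb E[H_\beta(h)\mid\bar y]$. Its mean square is at most one, and it vanishes when $|\beta|=1$. There are at most $r^j$ indices with $|\beta|=j$. Components of different degrees are uncorrelated, and those of degree $j$ are paired through $R^{\otimes j}$. So for $\|R\|\le1/(2r)$,
$$\chi(R)\le1+\sum_{j\ge2}(r\|R\|)^j\le e^{2r^2\|R\|^2}.$$

A coordinate of a uniform unit vector in $\mathbb R^{d'}$ exceeds $s$ with probability at most $e^{-d's^2/2}$. Using $1/4$-nets of size $9^r$ on both sides of $R$ gives
$$\mathbb P_0(\|R\|\ge s)\le2\cdot81^r e^{-d's^2/8}.$$
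Since $2\alpha r^2<1/8$, the expectation in (17) is exponentially small in $d$ for every $\epsilon>0$. None of these bounds depends on the label distribution, which completes the proof. ∎
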